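# Learning Functions of a Few Halfspaces in Time Quasi-Polynomial in the Dimension and Subpolynomial in the Inverse Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since the early 2000s, intersections of two halfspaces with margin $\gamma$ in $\mathbb R^n$ have been learnable in time $n^{O(\log(1/\gamma))}$ under arbitrary distributions. This exponent is optimal for sign-representing polynomials and, over a wide range of $\gamma$, for correlational statistical queries. We show that it is not optimal for learning. For fixed $k\ge 2$, every Boolean function of $k$ halfspaces with margin $\gamma$ can be learned to error $\varepsilon$, under any distribution and from noise-free examples, in time
$$n^{O\left(\log^{1/k} n\,\cdot\,\log^{1-1/k}(n/\gamma)\right)}\cdot \mathrm{poly}(1/\varepsilon).$$
This improves the earlier exponent whenever $1/\gamma$ is superpolynomial in $n$. If an $\eta$ fraction of the distribution violates the margin, the same algorithm has error at most $\eta+\varepsilon$.

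The proof uses the geometry of numbers to show that, on any sample of moderate size, some low-degree product of powers of the unknown linear forms correlates with the labels.

## 1 Introduction

A *function of $k$ halfspaces* has the form
$$f(x)=g\big(\operatorname{sgn}(u_1\cdot x),\dots,\operatorname{sgn}(u_k\cdot x)\big),$$
where $g:\{-1,1\}^k\to\{-1,1\}$ is arbitrary. We take the $u_i$ to be unit vectors and $x$ to lie in the unit ball of $\mathbb R^n$. Unbounded inputs and nonzero thresholds reduce to this case through the map $x\mapsto (x,1)/\|(x,1)\|$. The *margin* of $x$ is $\min_i|u_i\cdot x|$.

Whether these functions are PAC learnable in polynomial time is open even for the intersection of two halfspaces. One line of work restricts the distribution. Baum [5] learned intersections of two origin-centered halfspaces under symmetric distributions, and Klivans, Long and Tang [13] showed that his algorithm also works under mean-zero log-concave distributions. Vempala [22] treated more halfspaces through the mean of a log-concave distribution. Diakonikolas, Kane and Ma [8] treated any function of a constant number of halfspaces under log-concave distributions, in time polynomial in $n$ and quasi-polynomial in $1/\varepsilon$.

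For arbitrary distributions, Alman, Patel and Servedio [1] recently obtained time $2^{\sqrt n(\log n)^{O(k)}}$. For the intersection of two halfspaces this has been reduced to $2^{O(\sqrt n)}$ [23].

### 1.1 Small Margins

A second line of work, going back to Arriaga and Vempala [3], allows any distribution on points of margin at least $\gamma$. Over the Boolean cube, integer weights of total size $W$ give margin $1/\mathrm{poly}(nW)$, so $\log(1/\gamma)$ is essentially the bit length of the weights.

Klivans, O'Donnell and Servedio [14] and Klivans and Servedio [16], building on Beigel, Reingold and Spielman [6], represent an intersection of constantly many such halfspaces as the sign of a polynomial of degree $O(\log(1/\gamma))$. This gives time $n^{O(\log(1/\gamma))}$.

Two lower bounds match this exponent. Sherstov [20, 21] showed that sign-representing an intersection of two halfspaces can require degree $\Omega(\log W)$, even when $\log W$ is linear in $n$. Diakonikolas, Ma, Ren and Tzamos [9] showed that, for $\gamma\le n^{-1/2}$, correlational statistical query algorithms have complexity at least $\min\{n^{\Omega(\log(1/\gamma))},2^{n^{\Omega(1)}}\}$. They circumvent that bound for factorizable distributions.

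We circumvent both bounds for all distributions. Theorem 3 gives time
$$n^{O\left(k^9\log^{1/k} n\,\cdot\,\log^{1-1/k}(n/\gamma)\right)}\cdot\mathrm{poly}(1/\varepsilon)$$
and error $\eta+\varepsilon$, where $\eta$ is the probability of a margin below $\gamma$. This has three consequences.

- **Subpolynomial dependence on the margin.** For fixed $k$ and any fixed $c>0$, the time is at most $n^{O(\log^k n)}\gamma^{-c}\,\mathrm{poly}(1/\varepsilon)$. The bounds above are either $(1/\gamma)^{\Theta(\log n)}$ or exponential in $\sqrt n$.
- **A square root in the exponent.** Two halfspaces on the cube with $b$-bit weights, $b\ge\log n$, are learned in time $n^{O(\sqrt{b\log n})}$ at constant accuracy. The earlier bound was $\min\{n^{O(b)},2^{O(\sqrt n)}\}$. For $b=\sqrt n$, the time falls from $2^{O(\sqrt n)}$ to $2^{\tilde O(n^{1/4})}$. For unrestricted weights we recover $2^{\tilde O(\sqrt n)}$ by a different method from [1].
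- **Continuous distributions.** Any function of $\mathrm{polylog}(n)$ halfspaces is learned in quasi-polynomial time if the second moment and the one-dimensional marginal densities are polynomially bounded. Patel and Vempala [19] also obtain error $\eta+\varepsilon$, for intersections. Their time is exponential in roughly $\sqrt n$, but has a much better dependence on $k$.

We do not obtain a polynomial-time algorithm. When every point has margin $1/\mathrm{poly}(n)$, our bound for fixed $k$ is $n^{O(\log n)}$, as in [16]. For unrestricted weights we do not improve on [1, 23].

### 1.2 Our approach: Raising Baum's product to powers

Baum's hypothesis sets aside one region of space and classifies the rest with a polynomial, whose existence is witnessed by $(u_1\cdot x)(u_2\cdot x)$. Our weak hypotheses have the same form. Our witnesses are the products
$$p_J(x)=\prod_{i=1}^k (u_i\cdot x)^{J_i},\qquad J\in\mathbb Z_{>0}^k .$$

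The sign of $p_J$ is a parity of the $k$ halfspaces, determined by $J \bmod 2$. Its absolute value reweights the sample. Under any single reweighting, some parity correlates with $f$. It therefore suffices to find exponent vectors in all $2^k$ classes modulo 2 that induce nearly the same reweighting.

Let $B\approx\log(1/\gamma)$, and consider real exponents of size about $d$. Moving one exponent by $\sqrt{d/B}$ typically changes the reweighting very little. To reach every class by such moves alone, we would need $d\approx B$, which is the known bound.

There is one direction in which we can move much farther. On a sample of $e^K$ points, every reweighting has entropy at most $K$. We show that, as a result, all exponents can typically be multiplied by $1\pm 1/\sqrt K$ with little effect. The reweighting is thus stable on a needle of width $\sqrt{d/B}$ and length $d/\sqrt K$. A randomly directed needle of large enough volume meets every class modulo 2, so it suffices to have
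$$d^{k+1}\gtrsim B^{k-1}K .$$
Learning polynomials of degree $O(d)$ requires only $K\approx d\log n$. This gives $d^k\approx B^{k-1}\log n$.

There is no conflict with the lower bounds. The distributions that witness high threshold degree have very uneven weights and are not uniform on small multisets. The region we set aside depends on the unlabeled data, which correlational queries cannot inspect directly.

The supporting tools are known. We use outlier removal in the style of Blum, Frieze, Kannan and Vempala [7] and Dunagan and Vempala [10]. Our booster is Impagliazzo's hard-core construction [11], as interpreted in [15]. Reweighting by a high power to fix the magnitude of a scalar appears in the work of Barak, Kothari and Steurer [4]. The new step is the needle argument in Lemmas 3–5.

## 2 Preliminaries

Throughout, $n\ge3$, $k\ge2$ and $\gamma,\varepsilon,\delta\in(0,1)$. We set $\operatorname{sgn}(0)=1$ and write $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$. Running time counts arithmetic operations. The constants $c_0,c_1,c_2,c_3\ge 1$ are absolute.

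### 2.1 VC theory and sample complexity

**Theorem 1 (see [2]).** *Let $\mathcal H$ have VC dimension at most $v\ge 1$. Given $O(v/\varepsilon^2)$ independent labeled examples from any distribution, with probability at least $9/10$ every hypothesis in $\mathcal H$ has empirical error within $\varepsilon$ of its true error.*

**Lemma 1.** *Consider majority votes of at most $a$ functions, each a Boolean function of two affine halfspaces over $\mathbb R^b$. This class has VC dimension $O(ab\log(2ab))$.*

*Proof.* By Sauer's lemma, the class labels $m$ points in at most $(a+1)\big(16(m+1)^{2(b+1)}\big)^a$ ways. Compare this with $2^m$. □

### 2.2 Second differences and lattice points

**Lemma 2.** *Let $\psi$ be smooth on $[\alpha-h,\beta+h]$, and suppose $\psi'$ takes values in an interval of length $G$. If $s$ is uniform on $[\alpha,\beta]$, then*
$$\mathbb E\big[\psi(s+h)+\psi(s-h)-2\psi(s)\big]\le \frac{h^2G}{\beta-\alpha}.$$

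*Proof.* The second difference equals $\int_{-h}^h(h-|v|)\,\psi''(s+v)\,dv$. For each $v$, the integral of $\psi''(s+v)$ over $s\in[\alpha,\beta]$ is at most $G$. □

We also use Khinchine's flatness theorem, with the bound of Kannan and Lovász.

**Theorem 2 ([12]).** *If a convex body $C\subset\mathbb R^k$ contains no integer point, then some nonzero $w\in\mathbb Z^k$ satisfies*
$$\max_{v\in C}w\cdot v-\min_{v\in C}w\cdot v\le c_0k^2 .$$

## 3 The Algorithm

Define
$$B=c_3\ln(n/\gamma),\qquad d=\left\lceil 2c_1c_3k^8(\ln n)^{1/k}B^{1-1/k}+\frac{\ln(1/\varepsilon)}{k\ln n}\right\rceil,\qquad D=5kd .$$
Let $\phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes D})$. This vector has $N\le 2n^D$ coordinates, and $\|\phi(x)\|^2\le N$. Set
$$Q=\lceil 64\cdot 2^kNDB/\varepsilon\rceil,\qquad m=\lceil c_2Q^7\rceil,\qquad \lambda=\gamma^{2D},\qquad \tau=\frac{2^{-k}}{4m}.$$

1. Draw $m$ labeled examples, and let $H$ be the zero function.
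2. Form a multiset $T$ containing $\mu\big(f(x)H(x)\big)$ copies of each example $x$, where
$$\mu(j)=\min\{Q,\max\{0,Q-j\}\}.$$
3. Start with $T'=T$, and maintain the matrix
$$A=\lambda I+\sum_{x\in T'}\phi(x)\phi(x)^{\mathsf T}.$$
While some $x\in T'$ has $\phi(x)^{\mathsf T}A^{-1}\phi(x)>\tau$, remove one copy of it from $T'$.
4. Let $b=\sum_{x\in T'}f(x)\phi(x)$ and $q(x)=b^{\mathsf T}A^{-1}\phi(x)$. Define
$$h(x)=\begin{cases}\operatorname{sgn}(q(x)-\theta)&\text{if }\phi(x)^{\mathsf T}A^{-1}\phi(x)\le\tau,\\ y_0&\text{otherwise,}\end{cases}$$
choosing $\theta\in\mathbb R$ and $y_0\in\{-1,1\}$ to maximize $\sum_{x\in T}f(x)h(x)$.
5. If this sum is at least $2m$, add $h$ to $H$ and return to step 2. Otherwise output $\operatorname{sgn}(H)$.

The constant $c_1$ is fixed in Lemma 4 and $c_2$ in Theorem 3. We now fix $c_3$. Since $B\le d^2$ and $\ln(1/\varepsilon)\le kd\ln n$, we have $\ln(Qm)=O(kd\ln n)$, with an implied constant that does not depend on $c_3$. Choose $c_3$ so that
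$$K:=c_3kd\ln n\ \ge\ \ln(Qm).$$
The definitions of $B$ and $d$ then give
$$K\le kdB\qquad\text{and}\qquad d^{k+1}\ge (c_1k^8)^kB^{k-1}K. \tag{1}$$

**Outline of proof.** Lemma 3 shows that the reweighting is stable on a random needle. Lemma 4 shows that the needle meets every class modulo 2. Lemma 5 combines these facts to obtain a product $p_J$ of degree at most $D$ that correlates with the labels. Step 3 prevents this product from being concentrated on very few examples, and Lemma 6 deduces that step 4 finds a useful hypothesis. Theorem 3 completes the argument by boosting.

For Lemmas 3–5, fix a multiset $S$ of at most $e^K$ points in the unit ball, *at least one* of which has margin at least $e^{-B}$. Every $p_J$ vanishes at points of margin zero, so we delete those points. Define
$$z(x)=\big(\ln|u_1\cdot x|,\dots,\ln|u_k\cdot x|\big),\qquad F(t)=\ln\sum_{x\in S}e^{t\cdot z(x)},\qquad \nu_t(x)=e^{t\cdot z(x)-F(t)} .$$
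Then $\nu_t$ is a probability distribution on the elements of $S$, counted with multiplicity. The function $F$ is smooth and convex, and $\nabla F(t)=\mathbb E_{\nu_t}z$.

Choose $\omega$ uniformly from $[d,2d]^k$ and, independently, $s$ uniformly from $[1,2]$. Put $t=s\omega$, and define the needle
$$P=\operatorname{conv}\{\pm re_1,\dots,\pm re_k,\ \pm\rho\,\omega\},\qquad r=\frac1{7k}\sqrt{\frac dB},\qquad \rho=\frac1{3\sqrt K}.$$
Since $r\le d/2$ and $\rho\le1/3$, we have $t+P\subseteq[d/2,5d]^k$.

**Lemma 3.** *With probability at least $1/2$, every $v\in P$ satisfies*
$$\mathbb E_{\nu_t}\exp\big(v\cdot(z-\nabla F(t))\big)\le e .$$

*Proof.* The logarithm of the left side is
$$\Lambda(v)=F(t+v)-F(t)-v\cdot\nabla F(t),$$
which is convex and nonnegative. Let
$$\Delta(v)=\Lambda(v)+\Lambda(-v)=F(t+v)+F(t-v)-2F(t).$$
It suffices to show that $\Delta\le1$ at each of $re_1,\dots,re_k,\rho\omega$.

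We begin with the coordinate directions. Let $y\in[d/2,5d]^k$. The entropy of $\nu_y$ equals $F(y)-y\cdot\nabla F(y)$ and is at most $K$. The point with margin at least $e^{-B}$ gives $F(y)\ge-5kdB$. All coordinates of $\nabla F$ are nonpositive, so by (1),
$$\frac d2\,|\partial_iF(y)|\le -y\cdot\nabla F(y)\le K+5kdB\le 6kdB .$$
Thus $\partial_iF$ takes values in $[-12kB,0]$ on this box. Given $s$ and the other coordinates, $t_i$ is uniform on an interval of length at least $d$. Lemma 2 yields
$$\mathbb E\,\Delta(re_i)\le \frac{12kBr^2}{d}\le\frac1{4k}.$$

For the long direction, fix $\omega$ and define
$$\psi(a)=F(a\omega)-a\max_{x\in S}\omega\cdot z(x),\qquad a\ge0 .$$
This function is convex and nonincreasing, and its values lie in $[0,K]$. Hence, for $a\ge1/2$,
$$0\ge\psi'(a)\ge\frac{\psi(a)-\psi(0)}a\ge-2K .$$
The subtracted term is linear in $a$, so $\Delta(\rho\omega)=\psi(s+\rho)+\psi(s-\rho)-2\psi(s)$. Lemma 2 yields
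$$\mathbb E\,\Delta(\rho\omega)\le2K\rho^2\le\frac14 .$$

The sum of these $k+1$ nonnegative second differences has expectation at most $1/2$. Markov's inequality finishes the proof. □

Let $M=16(k+1)$.

**Lemma 4.** *With probability at least $3/4$, every translate of $P/M$ contains an integer point from each class of $\mathbb Z^k/2\mathbb Z^k$.*

*Proof.* Suppose $y+P/M$ misses the class $a+2\mathbb Z^k$. Then $\frac12(y-a+P/M)$ contains no integer point. Put $V=c_0k^2M$. By Theorem 2 and the symmetry of $P$, some nonzero $w\in\mathbb Z^k$ has $\max_{v\in P}w\cdot v\le V$. Equivalently,
$$\|w\|_\infty\le V/r\qquad\text{and}\qquad|w\cdot\omega|\le V/\rho . \tag{2}$$

There are at most $2k(3j)^{k-1}$ integer vectors with $\|w\|_\infty=j$. For each of them, condition on all coordinates of $\omega$ except one where $|w_i|=j$. This shows that the second inequality in (2) has probability at most $2V/(\rho jd)$. Since $k\ge2$, the probability that some $w$ satisfies (2) is at most
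$$\sum_{1\le j\le V/r}2k(3j)^{k-1}\frac{2V}{\rho jd}\ \le\ \frac{4kV}{\rho d}\left(\frac{3V}r\right)^{k-1}\ \le\ (21kV)^k\sqrt{\frac{B^{k-1}K}{d^{k+1}}}.$$
Take $c_1=(1008c_0)^2$, so that $(42kV)^2\le c_1k^8$. By (1), the last expression is at most $2^{-k}\le1/4$. □

We can now prove the main structural statement.

**Lemma 5.** *There is a vector $J\in\mathbb Z_{>0}^k$ with $\sum_iJ_i\le D$ such that*
$$\Big|\sum_{x\in S}f(x)p_J(x)\Big|\ \ge\ 2^{-k}\sum_{x\in S}|p_J(x)| .$$

*Proof.* Fix $s$ and $\omega$ for which the conclusions of Lemmas 3 and 4 both hold. Write $\nu=\nu_t$ and $\bar z=z-\nabla F(t)$. Choose integer points $I_0,\dots,I_k\in t+P/M$ with $I_0\equiv0$ and $I_i\equiv e_i \pmod 2$. Define functions on $S$ by
$$\zeta_0=(I_0-t)\cdot\bar z,\qquad \zeta_i=(I_i-I_0)\cdot\bar z\quad(1\le i\le k),\qquad \zeta=\sum_{i=0}^k|\zeta_i| .$$
Each of $\pm(M/2)\zeta_i$ has the form $v\cdot\bar z$ with $v\in P$. Lemma 3 therefore gives $\mathbb E_\nu e^{(M/2)|\zeta_i|}\le2e$. By the inequalities of Hölder and Jensen,
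$$\mathbb E_\nu e^{\zeta}\le(2e)^{2(k+1)/M}=(2e)^{1/8}\le\frac54 . \tag{3}$$

For $\sigma\subseteq\{1,\dots,k\}$, let
$$J_\sigma=I_0+\sum_{i\in\sigma}(I_i-I_0).$$
This point lies in $t+\frac{2k+1}MP\subseteq[d/2,5d]^k$. Its coordinates are thus positive integers with sum at most $D$, and its odd coordinates are exactly those in $\sigma$. Writing $\chi_i(x)=\operatorname{sgn}(u_i\cdot x)$, we see that
$$q_\sigma:=\nu\, e^{\zeta_0}\prod_{i\in\sigma}\chi_ie^{\zeta_i}$$
is a positive constant multiple of $p_{J_\sigma}$ on $S$. By (3), $\sum_{x\in S}|q_\sigma(x)|\le5/4$.

Extend $g$ to the multilinear polynomial $g(y)=\sum_\sigma\hat g(\sigma)\prod_{i\in\sigma}y_i$. At a point of $\{-1,1\}^k$, each mixed partial derivative of $g$ is a signed average of values of $g$, so it has absolute value at most 1. Expand around $(\chi_1,\dots,\chi_k)$ and use $1+|e^a-1|\le e^{|a|}$. This gives
$$\big|e^{\zeta_0}g(\chi_1e^{\zeta_1},\dots,\chi_ke^{\zeta_k})-f\big|\le\prod_{i=0}^k\big(1+|e^{\zeta_i}-1|\big)-1\le e^\zeta-1 .$$
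Together with (3), it follows that
$$\sum_\sigma\hat g(\sigma)\sum_{x\in S}f(x)q_\sigma(x)=\mathbb E_\nu\Big[f\,e^{\zeta_0}g(\chi_1e^{\zeta_1},\dots,\chi_ke^{\zeta_k})\Big]\ge\frac34 .$$
By Parseval's identity and Cauchy–Schwarz, $\sum_\sigma|\hat g(\sigma)|\le2^{k/2}$. Hence some $\sigma$ satisfies
$$\Big|\sum_{x\in S}f(x)q_\sigma(x)\Big|\ge\frac34\,2^{-k/2}\ge\frac35\,2^{-k/2}\sum_{x\in S}|q_\sigma(x)| .$$
Since $\frac35\,2^{-k/2}\ge2^{-k}$ for $k\ge2$, we may take $J=J_\sigma$. □

The algorithm does not know the $u_i$, and it never searches for $p_J$. The next lemma shows that the existence of this product is enough.

**Lemma 6.** *Suppose that more than $\varepsilon Qm/4$ elements of $T$, counted with multiplicity, have margin at least $\gamma$. Then step 4 finds $h$ with $\sum_{x\in T}f(x)h(x)\ge2m$.*

*Proof.* We first bound the number of removals. Removing $x$ multiplies $\det A$ by $1-\phi(x)^{\mathsf T}A^{-1}\phi(x)\le e^{-\tau}$. We always have $\det A\ge\lambda^N$. Initially,
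$$\det A\le(\operatorname{tr}A/N)^N\le(\lambda+Qm)^N .$$
The number of removals is therefore at most
$$\frac N\tau\ln\Big(1+\frac{Qm}\lambda\Big)\le\frac N\tau(1+K+2DB)\le\frac{4NDB}\tau\le\frac{\varepsilon Qm}4 .$$
So the final $T'$ contains a point of margin at least $\gamma\ge e^{-B}$. Also $|T'|\le Qm\le e^K$. Apply Lemma 5 with $S=T'$, and let $p=p_J$. In the following calculations, sums run over $T'$.

Write $p(x)=c\cdot\phi(x)$. The vector $c$ is a tensor product of unit vectors padded with zeros, so $\|c\|=1$. Let
$$\alpha^2=c^{\mathsf T}Ac=\lambda+\sum p^2 .$$
The surviving point of margin at least $\gamma$ has $p^2\ge\gamma^{2D}=\lambda$, so $\sum p^2\ge\alpha^2/2$. By Cauchy–Schwarz and the stopping rule in step 3, $|p|\le\alpha\sqrt\tau$ on $T'$. Hence
$$\sum|p|\ge\frac{\alpha}{2\sqrt\tau}.$$

Now let $\beta=(b^{\mathsf T}A^{-1}b)^{1/2}$. Cauchy–Schwarz and Lemma 5 give
$$\beta\ge\frac{|c\cdot b|}\alpha=\frac{|\sum fp|}{\alpha}\ge\frac{2^{-k}}{2\sqrt\tau}.$$
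The polynomial $q$ of step 4 satisfies $\sum fq=\beta^2$, and $|q|\le\beta\sqrt\tau$ on $T'$. If $\theta$ is uniform on $[-\beta\sqrt\tau,\beta\sqrt\tau]$, then
$$\mathbb E_\theta\sum f\operatorname{sgn}(q-\theta)=\frac{\beta^2}{\beta\sqrt\tau}\ge\frac{2^{-k}}{2\tau}=2m .$$
Some value of $\theta$ attains at least this average.

Finally, $A$ only decreases during step 3. Every removed point therefore still has $\phi(x)^{\mathsf T}A^{-1}\phi(x)>\tau$ for the final $A$, and receives the label $y_0$. Taking $y_0$ to be the majority label of the removed points makes their contribution nonnegative. □

**Theorem 3.** *Let $f$ be any function of $k\ge2$ halfspaces, and let $\mathcal D$ be any distribution on the unit ball of $\mathbb R^n$. Put*
$$\eta=\Pr_{x\sim\mathcal D}\big[\min_i|u_i\cdot x|<\gamma\big].$$
*Given $k,\gamma,\varepsilon,\delta$ and random examples $(x,f(x))$, one can find, with probability at least $1-\delta$, a hypothesis of error at most $\eta+\varepsilon$. The time needed to find it, and to evaluate it, is*
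$$n^{O\left(k^9\log^{1/k}n\,\cdot\,\log^{1-1/k}(n/\gamma)\right)}\cdot\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big),$$
*where the implied constant and the polynomial are absolute.*

*Proof.* We first bound the number of rounds. For an integer $j$, let $\Psi(j)=\sum_{i\ge j}\mu(i)$. Then $\Psi\ge0$, $\Psi(0)\le Q^2$, and
$$\Psi(j+1)-\Psi(j)=-\mu(j),\qquad\Psi(j-1)-\Psi(j)\le\mu(j)+1 .$$
Consider the sum of $\Psi(f(x)H(x))$ over the $m$ examples. Adding $h$ to $H$ changes it by at most
$$m-\sum_{x\in T}f(x)h(x)\le-m .$$
Hence at most $Q^2$ hypotheses are added.

Next consider the last round. By Lemma 6, at most $\varepsilon Qm/4$ elements of $T$ have margin at least $\gamma$. Every example misclassified by $\operatorname{sgn}(H)$ appears $Q$ times in $T$. Thus at most $\varepsilon m/4$ examples of margin at least $\gamma$ are misclassified.

Each $h$ is a Boolean function of two affine halfspaces in the $N^2$ features $\phi(x)\otimes\phi(x)$. Since $N\le Q$, Lemma 1 shows that the possible outputs form a class of VC dimension $O(Q^5)$. Recall that $Q\ge1/\varepsilon$ and $m\ge c_2Q^7$. For a large enough $c_2$, Theorem 1 and Chebyshev's inequality show that both of the following hold with probability at least $4/5$:

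- The output's true error is within $\varepsilon/4$ of its empirical error.
- At most $(\eta+\varepsilon/4)m$ examples have margin below $\gamma$.

In that event the error is at most $\eta+3\varepsilon/4$. To reach confidence $1-\delta$, run the algorithm $O(\log(2/\delta))$ times, estimate each error to within $\varepsilon/8$ on fresh examples, and keep the best hypothesis.

One run takes time $\mathrm{poly}(Q)=\exp(O(kd\ln n))$. Substituting the value of $d$ gives the stated bound. □

For fixed $k$ and any constants $C,c>0$, Young's inequality gives
$$C(\ln n)^{1+1/k}\big(\ln(n/\gamma)\big)^{1-1/k}\le c\ln(n/\gamma)+O\big((\ln n)^{k+1}\big).$$
This proves the bound $n^{O(\log^kn)}\gamma^{-c}\,\mathrm{poly}(1/\varepsilon)$ from Section 1.1. The other two consequences are the following corollaries, in which we suppress the dependence on $\delta$.

**Corollary 1.** *Under any distribution on $\{-1,1\}^n$, a function of two halfspaces whose integer weights and thresholds have total absolute value at most $W$ is PAC learnable in time*
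$$n^{O\left(\sqrt{\log n\,\cdot\,\log(nW)}\right)}\cdot\mathrm{poly}(1/\varepsilon).$$
*If each halfspace has arbitrary weights but depends on at most $\ell\ge\log n$ variables, the time is $n^{O(\sqrt{\ell\log\ell\,\log n})}\,\mathrm{poly}(1/\varepsilon)$.*

*Proof.* Shift each threshold by $1/2$ so that the halfspace is unchanged and its affine form has absolute value at least $1/2$ on the cube. After normalization, every point has margin $\Omega(1/(W\sqrt n))$, so Theorem 3 applies with $\eta=0$. A halfspace on $\ell$ Boolean variables has a representation with $W=2^{O(\ell\log\ell)}$ [18]. □

**Corollary 2.** *Let $R\ge1$. Suppose that $\mathbb E\|x\|^2\le R^2$ and that $w\cdot x$ has a density bounded by $R$ for every unit vector $w$. Then any function of $k$ affine halfspaces is PAC learnable in time $n^{O(k^9\log(nkR/\varepsilon))}$. For fixed $k$, the time is also at most $n^{O(\log^kn)}\,\mathrm{poly}(R/\varepsilon)$.*

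*Proof.* Let $R'=R\sqrt{2/\varepsilon}$ and $\gamma=\varepsilon/(24kRR'^2)$. With probability at least $1-\varepsilon/2$ we have $\|x\|\le R'$, and hence $\|(x,1)\|\le2R'$. Restrict attention to such points, and consider a halfspace $w\cdot x\ge a$ with $\|w\|=1$.

If $|a|\ge2R'$, the normalized margin is at least $1/(8R')\ge\gamma$. Otherwise, a normalized margin below $\gamma$ forces $|w\cdot x-a|<6\gamma R'^2$, which has probability at most $\varepsilon/(2k)$. Thus $\eta\le\varepsilon$. Apply Theorem 3 and rescale $\varepsilon$. □

Mean-zero isotropic log-concave distributions satisfy the hypothesis of Corollary 2 with $R=\sqrt n$ [17], and so do arbitrary mixtures of them.
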